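# A SHORT PROOF OF THE $L_1$ EQUIVALENCE THEOREM FOR KERNEL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

Let $J_n$ be the $L_1$ error of the kernel estimate of a density $f$ on $R^d$, with sample size $n$, kernel $K$ and nonrandom bandwidth $h=h_n$. When $K$ is a density, a theorem of Devroye (1983) says that $J_n\to0$ in probability for one $f$ if and only if $J_n\to0$ exponentially for every $f$, and that this happens exactly when $h\to0$ and $nh^d\to\infty$. These two conditions remain sufficient for every integrable $K$ with $\int K=1$. We give a short, self-contained proof. Sufficiency comes from rounding the data to a grid and applying a binomial tail bound. The necessity of $nh^d\to\infty$ comes from integrating the error over a single set, built from part of the sample.

*AMS subject classifications.* Primary, 62G07; secondary, 60F15.

*Key words and phrases.* Kernel estimate, $L_1$ consistency, exponential bound, necessary conditions, discrimination.

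**1. Introduction.** The aim of this note is to simplify the proof of the basic consistency theorem for the density estimate of Rosenblatt (1956) and Parzen (1962). Let $X_1,\dots,X_n$ be independent random vectors in $R^d$ with density $f$. Throughout, $K$ is an integrable Borel function with $\int K=1$, and $h=h_n$ is a nonrandom positive sequence. The estimate and its error are

$$f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad J_n=\int|f_n(x)-f(x)|\,dx,$$

where $K_h(x)=h^{-d}K(x/h)$. We prove the following.

THEOREM 1 (Devroye, 1983). *If $K\ge0$, each of these statements implies the others:*

(i) *for some density $f$, $J_n\to0$ in probability;*

(ii) *for every density $f$, $J_n\to0$ in probability;*

(iii) *for every density $f$, $J_n\to0$ almost surely;*

(iv) *for every density $f$ and every $\varepsilon>0$, there are $r,n_0>0$ with $P(J_n\ge\varepsilon)\le e^{-rn}$ for all $n\ge n_0$;*

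(v) *$h\to0$ and $nh^d\to\infty$.*

*The implication* (v) $\Rightarrow$ (iv) *holds without the assumption $K\ge0$.* □

The original proof of sufficiency approximates $K$ by step functions, approximates their rectangles by grid cells, and bounds a multinomial vector by Poissonization. The shortest later proof known to us first shows $EJ_n\to0$, by approximating $K$ and bounding variances, and then applies a martingale inequality to $J_n-EJ_n$ (McDiarmid, 1989; Pinelis, 1990; Devroye, 1991; see also Devroye and Lugosi, 2001). We keep the original idea of a grid, but we move the data and leave the kernel alone. This needs neither an approximating kernel nor a martingale, and it gives the same range of exponents $r$ as the bounded difference inequality.

The larger saving is in the converse, which concentration does not address. To obtain $nh^d\to\infty$, Devroye (1983) truncates $K$ twice, passes to subsequences, and uses the Lebesgue density theorem to evaluate the limiting probability that a small ball contains no data; see also Devroye and Györfi (1985, Chapter 3). We replace all of this by one finite-sample inequality, Lemma 3, whose proof is an application of linearity of expectation. We have not seen that argument elsewhere. The sources of the other ingredients are given in Remarks 1 and 2.

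**2. Proof of Theorem 1.** There are four lemmas. Lemma 1 bounds the effect of rounding, and Lemma 2 deduces (v) $\Rightarrow$ (iv). Lemma 3 bounds $EJ_n$ from below, and Lemma 4 deduces (i) $\Rightarrow$ (v). This suffices, because (iv) $\Rightarrow$ (iii) follows from the Borel–Cantelli lemma and (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i) is immediate. Only Lemma 4 assumes $K\ge0$.

Write $\|u\|=\int|u|$ and $C=\|K\|$. Let $\lambda$ be Lebesgue measure, $\mu$ the law of $X_1$, and $\mu_n$ the empirical measure. For a finite measure $\nu$, put $K_h*\nu(x)=\int K_h(x-y)\,\nu(dy)$. Thus $f_n=K_h*\mu_n$, and $g_h=K_h*\mu$ equals $Ef_n$ almost everywhere. With $|y|$ the maximum norm on $R^d$, define

$$\omega_u(\delta)=\sup_{|y|\le\delta}\|u(\cdot-y)-u\|.$$

For integrable $u$ we have $\omega_u\le2\|u\|$, and $\omega_u(\delta)\to0$ as $\delta\to0$ by continuity of translation in $L_1$.

LEMMA 1. (*Rounding*). *Let $\theta>0$, and let $\Psi$ be the partition of $R^d$ into half-open grid cubes of side $\theta h$. For any finite measures $\nu$ and $\nu'$,*

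$$\|K_h*\nu-K_h*\nu'\|\le\omega_K(\theta)\{\nu(R^d)+\nu'(R^d)\}+C\sum_{B\in\Psi}|\nu(B)-\nu'(B)|.$$

PROOF OF LEMMA 1. Pick a point $y_B$ in each cube $B$. For $y\in B$, a change of variables gives $\|K_h(\cdot-y)-K_h(\cdot-y_B)\|\le\omega_K(\theta)$. Integrating with respect to $\nu(dy)$, we get

$$\Big\|K_h*\nu-\sum_{B}\nu(B)K_h(\cdot-y_B)\Big\|\le\omega_K(\theta)\,\nu(R^d).$$

The same holds for $\nu'$. Since $\|K_h(\cdot-y_B)\|=C$, the triangle inequality finishes the proof.

LEMMA 2. (*Sufficiency*). *Let $f$ be any density, and assume* (v). *If $\varepsilon>0$ and $0<r<\varepsilon^2/(2C^2)$, then $P(J_n\ge\varepsilon)\le e^{-rn}$ for all large $n$.*

PROOF OF LEMMA 2. Since $g_h(x)-f(x)=\int K(z)\{f(x-hz)-f(x)\}\,dz$, dominated convergence gives

$$\|g_h-f\|\le\int|K(z)|\,\omega_f(h|z|)\,dz\to0.\tag{1}$$

Choose $s>0$ with $r<2s^2$ and $2Cs<\varepsilon$. Then fix $\theta>0$ and $S=[-R,R]^d$ so that

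$$2\omega_K(\theta)+2C\mu(S^c)<\varepsilon-2Cs.\tag{2}$$

The number $N$ of cubes of $\Psi$ that meet $S$ is at most $(2R/(\theta h)+2)^d$, which is $o(n)$ because $nh^d\to\infty$. Let $D_n$ be the maximum of $\mu(A)-\mu_n(A)$ over the $2^N$ unions $A$ of these cubes. As $\mu$ and $\mu_n$ have the same total mass,

$$\sum_B|\mu(B)-\mu_n(B)|=2\sum_B\{\mu(B)-\mu_n(B)\}_+\le2\mu(S^c)+2D_n.\tag{3}$$

Lemma 1 therefore yields

$$J_n\le\|g_h-f\|+2\omega_K(\theta)+2C\mu(S^c)+2CD_n.$$

By (1) and (2), once $n$ is large, $J_n\ge\varepsilon$ forces $D_n\ge s$.

For a fixed set $A$, we have the binomial bound $P(\mu(A)-\mu_n(A)\ge s)\le e^{-2ns^2}$ (Hoeffding, 1963). We recall its proof. The function $\Lambda(t)=\log E\exp\{t(\mu(A)-I_A(X_1))\}$ satisfies $\Lambda(0)=\Lambda'(0)=0$. Also $\Lambda''(t)\le1/4$, since $\Lambda''(t)$ is the variance of a $\{0,1\}$-valued variable. Markov's inequality thus bounds the probability by $\exp(nt^2/8-nts)$ for $t>0$, and we take $t=4s$.

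Summing over the $2^N$ sets and using $N=o(n)$, we obtain for all large $n$

$$P(J_n\ge\varepsilon)\le2^Ne^{-2ns^2}\le e^{-rn}.$$

This proves Lemma 2.

REMARK 1. The estimate (1) is classical. The union bound over sets of cells is the usual proof of the Bretagnolle–Huber–Carol inequality (van der Vaart and Wellner, 1996, Appendix A.6). Rounding is a familiar device for computing kernel estimates (Scott and Sheather, 1985). The translation modulus of the kernel also appears in Hore and Barber (2026), where it serves as a variance proxy.

LEMMA 3. (*Lower bounds for the expected error*). *For each density $f$ there is a constant $c=c(f,K)>0$ such that, for all $n\ge1$ and $h>0$,*

$$\|g_h-f\|\le EJ_n\tag{4}$$

*and*

$$\min\Big\{1,\frac{c}{nh^d}\Big\}\le4EJ_n+\frac1n.\tag{5}$$

PROOF OF LEMMA 3. Inequality (4) is $|Ef_n-f|\le E|f_n-f|$, integrated over $R^d$.

For (5), choose a cube $Q$ with $\int_{Q^c}|K|\le1/4$. By absolute continuity, there is an $\eta>0$ such that $\mu(A)\le1/4$ whenever $\lambda(A)\le\eta$. Put

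$$c=\eta/\lambda(Q),\qquad k=\min\{n,\lfloor c/h^d\rfloor\},\qquad A=\bigcup_{i\le k}(X_i+hQ),$$

with $A$ empty if $k=0$. For every sample, $\lambda(A)\le kh^d\lambda(Q)\le\eta$, and hence $\mu(A)\le1/4$. Now

$$J_n\ge\int_A(f_n-f)=\frac1n\sum_{i=1}^nZ_i,\qquad\text{where}\quad Z_i=\int_A\{K_h(x-X_i)-f(x)\}\,dx.$$

If $i\le k$, then $A$ contains $X_i+hQ$, so

$$Z_i\ge1-\int_{Q^c}|K|-\mu(A)\ge\frac12.$$

If $i>k$, then $X_i$ is independent of $X_1,\dots,X_k$, which determine $A$. So by (4),

$$E(Z_i\mid X_1,\dots,X_k)=\int_A(g_h-f)\ge-EJ_n.$$

Taking expectations gives $EJ_n\ge k/(2n)-EJ_n$, that is, $k/n\le4EJ_n$. Since $k\ge\min\{n,c/h^d\}-1$, this proves (5).

LEMMA 4. (*Necessity*). *If $K\ge0$ and $J_n\to0$ in probability for some density $f$, then $h\to0$ and $nh^d\to\infty$.*

PROOF OF LEMMA 4. We have $EJ_n\to0$ because $J_n\le2$. Hence (5) gives $nh^d\to\infty$.

Let $\phi$ and $\psi$ be the characteristic functions of $f$ and $K$. Since $\phi$ is continuous and $\phi(0)=1$, we can fix $t\ne0$ with $\phi(t)\ne0$. For $a>0$, set

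$$\rho(a)=1-\operatorname{Re}\psi(at)=\int\{1-\cos(a\,t\cdot x)\}K(x)\,dx.$$

This function is continuous, and it is strictly positive because $K$ is a density. By the Riemann–Lebesgue lemma, it tends to 1 as $a\to\infty$. It is therefore bounded away from zero on $[\delta,\infty)$ for each $\delta>0$. The Fourier transform of $f-g_h$ at $t$ is $\phi(t)\{1-\psi(ht)\}$, so (4) gives

$$|\phi(t)|\,\rho(h)\le\|f-g_h\|\le EJ_n\to0.$$

Thus $h\to0$. This proves Lemma 4, and with it Theorem 1.

REMARK 2. Inequality (4) and the use of characteristic functions to get $h\to0$ are due to Devroye (1983); see also Devroye (1988). The observation that a few narrow bumps cover too little volume to approximate a density is standard; see, for example, Turner, Liu and Rigollet (2020). Applied to the whole sample, it rules out only small values of $nh^d$. The point of Lemma 3 is to apply it to $k$ observations and let the remaining ones average out. This rules out every finite limit point of $nh^d$.

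REMARK 3. Lemma 2 uses $h\to0$ only through (1), and Lemma 3 allows signed kernels, for which $J_n\le1+C$. Hence, for any integrable $K$ with $\int K=1$ and any fixed $f$, convergence of $J_n$ to zero in probability and exponential convergence are both equivalent to the pair of conditions $\|g_h-f\|\to0$ and $nh^d\to\infty$.

**3. Discrimination.** The application to discrimination in Devroye (1983) follows from the same argument. Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $R^d\times\{1,\dots,M\}$. The kernel rule assigns to $x$ the smallest label $i$ that maximizes

$$f_{ni}(x)=\frac1n\sum_{j=1}^nK_h(x-X_j)I_{\{Y_j=i\}}.$$

Let $L_n$ be its probability of error given the data, and let $L^*$ be the Bayes error. The rule is unchanged when $K$ is multiplied by a positive constant, so our normalization covers every integrable kernel with positive integral.

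THEOREM 2. *Suppose that $X$ has a density and that* (v) *holds. If $\varepsilon>0$ and $0<r<\varepsilon^2/(2C^2)$, then $P(L_n-L^*\ge\varepsilon)\le e^{-rn}$ for all large $n$.*

REMARK 4. Devroye (1983) states decay faster than every power of $n$. Exponential bounds for kernel rules are well known (see Devroye, Györfi and Lugosi, 1996, Chapter 10). We include this one because it needs no further tools.

PROOF OF THEOREM 2. Let $\nu_i(B)=P(X\in B,Y=i)$, let $q_i$ be the density of $\nu_i$, and let $\nu_{ni}$ be the empirical counterpart of $\nu_i$, so that $f_{ni}=K_h*\nu_{ni}$. If the rule selects the label $b=b(x)$, then $q_a-q_b\le(q_a-f_{na})+(f_{nb}-q_b)$ at $x$ for every label $a$. Together with Lemma 1, this gives

$$\begin{aligned}L_n-L^*&=\int\{\max_aq_a(x)-q_{b(x)}(x)\}\,dx\le\sum_i\|f_{ni}-q_i\|\\&\le\sum_i\|K_h*\nu_i-q_i\|+2\omega_K(\theta)+C\sum_{i,B}|\nu_i(B)-\nu_{ni}(B)|.\end{aligned}$$

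The first sum in the last line tends to zero, as in (1). The last sum obeys (3), applied to the law of $(X,Y)$ and the cells $B\times\{i\}$. The proof of Lemma 2 now goes through with $MN=o(n)$ cells in place of $N$.
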